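# Equilibration of Well-Mixed Heterogeneous Imitators Is PSPACE-Complete with Three Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population whose members copy the highest earner may settle on one strategy or fluctuate forever. For two strategies, Fu and Ramazi separated these outcomes by counting conditions on the payoff matrices, and they left the case of more strategies open. We show that with three strategies, deciding whether a finite well-mixed heterogeneous population equilibrates is PSPACE-complete, even without payoff ties. Hence, unless NP = PSPACE, neither outcome has a necessary and sufficient condition that can be verified in polynomial time from a short witness. Each population in our reduction either equilibrates almost surely from every state, or fluctuates forever from every state where no strategy has more than 49% of the agents. We also construct populations of $n$ agents that do equilibrate, but from those states need expected time at least $2^{2^{n^c}}$ under uniformly random activation, where $c>0$ is a constant. Nevertheless, a tie-free population with $k$ strategies and arbitrary utilities has fewer than $\binom{n+k-1}{k-1}$ fluctuation sets.

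## I. Introduction

Copying the most successful individual requires no knowledge of one's own payoffs, which makes it a standard model of boundedly rational behavior in markets [2] and in spatial games [3]. The first question about such a population is whether it ever settles. On networks with two strategies, it does when all agents are opponent-coordinating, but that argument does not extend to three strategies [4].

Fu and Ramazi [1] showed that fluctuations need no network, and analyzed them in well-mixed populations where each agent may have her own $2\times2$ payoff matrix. There, every fluctuation set is confined between two *walls*, which are recognized by counting agents whose utility lines lie above or below certain others. Later work added best-responders [5] and studied the large-population limit [6], again with two strategies. The first extension proposed in [1] is to allow more strategies. What replaces the walls then?

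Intractability is known for other game dynamics: synchronous imitation on subgraphs of a grid [7], and best responses in graphical games [8] and in other succinct games, including anonymous ones [9]. In those models, different agents can be driven toward different strategies at the same moment, so an agent can hold a value until it is needed. Well-mixed imitators cannot do this. All of them tend to the same strategy, and any of them may be the next to adopt it. One might therefore expect a counting criterion for any fixed number of strategies.

We consider the model of [1] with more strategies and refute this expectation, unless NP = PSPACE. The key observation is that while two strategies take turns being imitated, the set of players of a third can be preserved. That set can store information, and the role of storage can rotate among the three strategies. Our contribution is threefold:

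*i)* Deciding equilibration is PSPACE-complete for every fixed number $k\ge3$ of strategies, when the number of distinct payoff matrices is unrestricted.

*ii)* With three strategies, a transient fluctuation can last a time doubly exponential in a power of the population size.

*iii)* For any fixed number of strategies, a tie-free population has only polynomially many fluctuation sets, whatever its utilities. The difficulty is thus not caused by an abundance of long-run outcomes.

## II. Decision-making with several strategies

Each of $n$ agents plays a strategy in $\{0,\ldots,k-1\}$. The state $x=(x_1,\ldots,x_n)$ lists their strategies, and $n_j(x)$ is the number of $j$-players. Agent $i$ has a $k\times k$ payoff matrix $\pi^i$. Her *utility* for strategy $j$ is
$$u^i_j(x)=\sum_{l}\pi^i_{jl}\,n_l(x),$$
and she earns $u^i_{x_i}(x)$.

A population is *tie-free* if $u^i_j(x)\ne u^{i'}_{j'}(x)$ for all $x,i,i'$ and all $j\ne j'$. We consider only such populations, so the results do not depend on a tie-breaking rule. All highest earners then play the same strategy, which is said to *lead*. At each time $t=0,1,\ldots$, one agent becomes active and adopts the leading strategy. Probabilities refer to independent, uniformly random activations. The only equilibria are the $k$ states where everyone plays the same strategy.

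As in [1], a set of states is *positively invariant* if no activation sequence leaves it, and a *fluctuation set* is a non-singleton minimal positively invariant set. Such a set contains no equilibrium, and each of its states is reachable from every other. A population *equilibrates* if it almost surely reaches an equilibrium from every initial state. Since the state space is finite, this holds if and only if it has no fluctuation set.

## III. Example

Take seven agents and three strategies. Six agents have utilities $-21n_j-7j$, so they favor rare strategies. The seventh, $z$, has utilities $100(2n_j-7)-7j$. Let the counts be $(3,2,2)$, with $z$ playing 2. Strategy 1 leads.

If $z$ switches, the counts become $(3,3,1)$ and the remaining 2-player earns the most, which pulls the population back. If the other 2-player switches instead, the counts are the same, but strategy 0 leads. By copying it, $z$ becomes the highest earner for good, and everyone follows her.

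The triangle $n_0,n_1,n_2\le3$ therefore confines the population or lets it escape, depending on who plays what. Below we build a larger triangle from which the population can escape only by traveling many times around the boundary.

## IV. Equilibration with three strategies

Let $C$ and $C'$ be cliques of the same size $\kappa\ge2$ in a graph $G$. Their *distance* $N\in\{0,1,\ldots,\infty\}$ is the least number of steps that transform $C$ into $C'$, where each step replaces one vertex and results in a $\kappa$-clique. We use two known facts.

* Deciding whether $N<\infty$ is PSPACE-complete ([10]; [11, Proposition 1]).
* For every $r$, there is an instance with $O(r)$ vertices and $2^r\le N<\infty$ ([12, Theorems 1 and 4], after taking complements).

Call a state *balanced* if $n_j\le0.49n$ for all $j$.

**Theorem 1.** *From $(G,C,C')$, one can construct in polynomial time a tie-free three-strategy population, with integer payoffs bounded in absolute value by a fixed polynomial in its size $n$, such that:*

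1. *if $N<\infty$, the population equilibrates;*
2. *if $N=\infty$, then from every balanced state and under every activation sequence, $n_j(x(t))<n/2$ for all $j$ and $t$;*
3. *if $N<\infty$, then from every balanced state, an equilibrium is reached by time $t$ with probability at most $t\,2^{-N}$.*

**Corollary 1.** *For every fixed $k\ge3$, it is PSPACE-complete to decide whether a tie-free population equilibrates, given its integer payoff matrices agent by agent.*

With two strategies, a pair of walls is a short witness of fluctuation [1]. With three, Corollary 1 rules out short, efficiently verifiable witnesses for either outcome in general, unless NP = PSPACE. Heterogeneity is essential. If both $k$ and the number of distinct matrices are fixed, the dynamics on the type-by-strategy counts have polynomially many states and can be searched directly.

Simulation does not settle the question either.

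**Corollary 2.** *There is $c>0$ such that, for infinitely many $n$, some tie-free three-strategy population of $n$ agents equilibrates, yet its expected time to do so is at least $2^{2^{n^c}}$ from every balanced state.*

Two exponentials are the most possible. In an equilibrating three-strategy population, every state is within $3^n$ steps of an equilibrium, so the expected time is at most $3^nn^{3^n}$.

## V. Relays

We first put the clique problem into a form that imitators can follow. A *relay system* consists of a finite set $D$, three distinguished elements $e,a,z\in D$, an integer $f\ge2$, and three lists of subsets of $D$. The subsets are called *clauses*, and the lists are indexed modulo 3. We require:

* **(R1)** In each list, the clauses containing any given element are consecutive.
* **(R2)** No clause contains $z$, no clause of list 0 contains $a$, and no clause of list 2 contains $e$. The set $\{e\}$ is a clause of list 1.
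* **(R3)** $\sigma:=|D|-2f\ge3$.

A *relay of length $T$* is a sequence $A_0,\ldots,A_T\subseteq D$ with $T\equiv1\pmod 3$, $e\in A_0$ and $a\in A_T$, such that no clause of list $r$ is a subset of $A_r$, and
$$|A_r|\ge f-2,\qquad |A_r\cap A_{r+1}|\le1 .$$
It is *exact* if every $|A_r|=f$, consecutive sets are disjoint, and $e\in A_r$ whenever $r\equiv2$.

**Lemma 1.** *From $(G,C,C')$, one can construct in polynomial time a relay system that has an exact relay if $N<\infty$, and in which every relay has length at least $2N$.*

In particular, there is no relay if $N=\infty$.

## VI. The population and its graphical representation

Fix a relay system, and let $d=|D|$. Number its clauses $W_1,\ldots,W_{R-1}$, list after list. Set
$$Q=100R^3d,\quad Y=RQ,\quad y^*=Y-Q/2,\quad \ell=10RY,\quad m=\ell+\sigma,\quad n=2m+\sigma .$$
The agents are the elements of $D$ together with $2(m-f)$ *helpers*. The helpers form groups $H_0,\ldots,H_R$ of sizes
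$$|H_0|=2(Q+\sigma),\qquad |H_q|=2Q\quad(0<q<R),\qquad |H_R|=2(\ell-f-Y)\ge2Q .$$

Strategies are indexed modulo 3. We use the coordinates $w_j=m-n_j$, whose sum is $\ell$. The *triangle* consists of the states with all $w_j\ge0$, and its *interior* of those with all $w_j\ge1$.

The remaining states of the triangle split into three sides. *Side $j$* is given by $w_j=0$ and $w_{j+2}\ge1$, and the *position* on it is $y=w_{j+1}\in\{0,\ldots,\ell-1\}$. On side $j$, we call strategy $j$ and its players *frozen*, strategy $j+1$ and its players *rising*, and strategy $j+2$ and its players *falling*. Agents who are not frozen are *free*. There are $m$ frozen agents and $\sigma+y$ falling agents.

***Regular utilities.*** Let $P(y)=y+y^2/Y$. For each agent $i$ and strategy $s$, define the *rising line*
$$\lambda(y)=P(y)+\frac{(y-\alpha)(\beta-y)}{Y}=y+\frac{(\alpha+\beta)y-\alpha\beta}{Y},\tag{1}$$
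where

* $(\alpha,\beta)=(qQ,q'Q)$ if $i\in D$ and the clauses of list $s-1$ containing her are $W_q,\ldots,W_{q'}$;
* $\alpha=\beta=qQ$ if $i\in H_q$ with $q\ge1$, unless $q<R$ and $W_q$ is in list $s-1$;
* $\alpha=\beta=0$ in all other cases.

This is the usual encoding of intervals by chords of a parabola. The *falling line* $\tau$ is the affine function with $\tau(0)=\lambda(\ell)$ and $\tau(\delta)=\eta$, where
$$(\delta,\eta)=\begin{cases}(1,0),& i\in D,\\ (f-\tfrac12,\,f-\tfrac12),& i\in H_0,\\ (qQ,\,P(qQ)),& i\in H_q,\ q\ge1 .\end{cases}$$
Write $\lambda'$ and $-\rho$ for the slopes of the two lines, and put
$$u^i_s=\lambda(w_s)-(\rho-\lambda')\,w_{s-1}=\tau(w_{s-1})-\lambda'\,w_{s+1}.\tag{2}$$
The two expressions agree because $w_0+w_1+w_2=\ell$. Thus, at position $y$ of a side, a rising agent earns $\lambda(y)$ and a falling agent earns $\tau(y)$, using the lines of her current strategy.

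***Exceptional utilities.*** Let $M=O(n^2)$ be an integer exceeding twice the absolute value of every utility (2) at every state. We replace five of these utilities by
$$u^e_0=M\big((\ell-y^*)w_0-w_2-\tfrac12\big),\qquad u^a_1=M\big(w_0-\ell+\tfrac12\big),\qquad u^z_s=-4n^2M\big(w_s+\tfrac12\big).\tag{3}$$
An agent is *regular* at a state if her earning there is given by (2). An exceptional utility is above all regular ones when positive, and below all of them when negative. A positive $u^z_s$ also exceeds $u^e_0$ and $u^a_1$. Within the triangle:

* $u^z_s$ is negative;
* $u^a_1$ is positive only at $w=(\ell,0,0)$, which is position 0 of side 1;
* $u^e_0$ is positive exactly when $w_0\ge2$, or $w_0=1$ and $w_1\ge y^*$.

Also, in the triangle every strategy has at least $\sigma\ge3$ players, and hence a regular one.

***Payoff matrices.*** Since $n_0+n_1+n_2=n$, each of these affine functions is linear in the counts, and so defines a row of a payoff matrix. At every state, each utility is a rational number with denominator at most $2Y^2\le n^2$. Distinct values therefore differ by at least $n^{-4}$.

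Multiply all entries by $10n^6$, round them down to multiples of $3n$, and add $j$ to every entry of row $j$. Rounding and adding change a utility by at most $3n^2$, so all strict inequalities survive. Utilities for strategy $j$ are now congruent to $jn$ modulo $3n$. The resulting population is tie-free and has polynomially bounded integer payoffs. We determine the leading strategy only through strict inequalities, so we may keep computing with (2) and (3).

## VII. Convergence analysis

Agent $e$ controls the entrance to the boundary of the triangle, and agent $a$ controls the exit.

**Lemma 2.**

1. *A step out of the interior arrives on side 0, at a position at least $y^*$, with $e$ frozen.*
2. *The frozen strategy can lead only at position 0 of side 1, with $a$ frozen.*
3. *Consider a state on side $j$ at which the frozen strategy does not lead. A switch by a free agent keeps the state on side $j$. It lowers $y$ by one if the rising strategy leads, and raises it by one otherwise. A switch by a frozen agent moves the state to position $\ell-1$ of side $j+1$ if $y=0$, or if $y=1$ and the rising strategy leads. Otherwise it moves the state to the interior.*

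To get along a side, the population must pass one test for each clause of the corresponding list. The test for $W_q$ requires a free member of $W_q$ to out-earn the falling members of $H_q$.

**Proposition 1.** *Suppose a trajectory starts in the interior and leaves the triangle. Consider the sides it visits between its first exit and the last interior state before that exit. The sets of frozen members of $D$ on these visits form a relay.*

For the converse, we must control which agents become frozen. Fu and Ramazi exchange cooperators and defectors by stepping back and forth across a fluctuation point [1]. The next lemma develops that idea into a sorting procedure. Given a strategy $s$ and an ordered set $B$ of agents, the *sorting rule* activates the first agent of $B$ not playing $s$ when $s$ leads, and the last agent of $B$ playing $s$ otherwise.

**Lemma 3.** *If the agent required by the sorting rule always exists, then from some time on the $s$-players in $B$ form an initial segment of $B$.*

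**Proposition 2.** *If there is an exact relay, the population has no fluctuation set.*

Together with Lemma 1, the two propositions yield Theorem 1.

## VIII. The number of fluctuation sets

Although their existence is hard to decide, fluctuation sets are few. Let
$$\omega(x)=\frac{n_0(x)!\cdots n_{k-1}(x)!}{n!},$$
the reciprocal of the number of states with the same counts as $x$.

**Theorem 2.** *Consider a tie-free population with $k$ strategies whose utilities are arbitrary functions of the state. Under uniformly random activation, every stationary distribution $\nu$ satisfies $\nu(x)\le\omega(x)$ for all $x$. Consequently, every fluctuation set $\mathcal O$ satisfies $\sum_{x\in\mathcal O}\omega(x)\ge1$, and there are at most $\binom{n+k-1}{k-1}-k$ fluctuation sets.*

## IX. Concluding remarks

A third strategy makes the fate of a well-mixed heterogeneous population of imitators as hard to predict as any polynomial-space computation. No network, nonlinear utility or second update rule is needed. The hardness and the long transients are worst-case results, and our populations use a growing number of payoff matrices. They leave room for sufficient conditions on special classes of games and for results on randomly drawn payoffs. They also leave open the complexity for a fixed number of payoff matrices whose multiplicities are given in binary.

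## Appendix

### Proof of Lemma 1

*Step 1: from cliques to chains.* Let $V$ and $E$ be the vertex and edge sets of $G$. Add isolated vertices until $\mu:=|V|-\kappa-1\ge\binom\kappa2$. Then add to $E$ exactly $\mu-\binom\kappa2$ dummy edges without endpoints. Let $L=|V|+|E|+1$, and take two new sets $V_{\rm in},V_{\rm out}$ of size $\mu+L$. The members of these four sets are called *nodes*. An ordered pair $(u,v)$ of nodes is *allowed* in three cases:

* $u\in V_{\rm in}$ and $v\in V\setminus C$;
* $u\in V\setminus C'$ and $v\in V_{\rm out}$;
* one is a vertex and the other is an edge not incident with it.

A *chain* is a sequence of node sets $I_0,\ldots,I_T$, with $T\ge1$, such that every $|I_r|\ge\mu$, both $|I_0|,|I_T|\ge\mu+L$, and all pairs in $I_r\times I_{r+1}$ are allowed.

Suppose $N<\infty$, and take a transformation $C=C_0,\ldots,C_p=C'$. Repeating cliques if necessary, assume $2p\equiv1\pmod3$. Choose $(\kappa+1)$-sets $S_i\supseteq C_{i-1}\cup C_i$, and let $E_i$ consist of the edges of $C_i$ and the dummy edges. Then
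$$V_{\rm in},\ V\setminus S_1,\ E_1,\ V\setminus S_2,\ \ldots,\ E_{p-1},\ V\setminus S_p,\ V_{\rm out}$$
is a chain with $T=2p\equiv1$.

Conversely, in any chain, $V_{\rm in}$ can meet only $I_0$, and $V_{\rm out}$ can meet only $I_T$. The sizes of $I_0$ and $I_T$ force both intersections to be nonempty. Hence $I_1\subseteq V\setminus C$, $I_{T-1}\subseteq V\setminus C'$, and $I_1,\ldots,I_{T-1}$ alternate between vertex sets and edge sets.

For odd $r$, choose a $(\kappa+1)$-set $S_r\supseteq V\setminus I_r$. Then $C\subseteq S_1$ and $C'\subseteq S_{T-1}$. Each $S_r\cap S_{r+2}$ spans the true edges of $I_{r+1}$, of which there are at least $\binom\kappa2$. So either $S_r=S_{r+2}$, or their intersection is a $\kappa$-clique. Two $\kappa$-cliques inside one $S_r$ are at distance at most one. Therefore $N\le T/2$.

*Step 2: from chains to relays.* Make six copies of each node. For every list $j$, every pair $(u,v)$ that is not allowed, and all copies $u'$ of $u$ and $v'$ of $v$, create two elements called *wires*. Each is a *port* of $u'$ in list $j$ and a port of $v'$ in list $j+1$. Every copy has ports in every list, since $(u,u)$ is never allowed.

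For each list and each copy, arrange the copy's ports in that list in a row, and insert a new *spacer* between consecutive ports. The adjacent pairs in the row, in order, become clauses of the list. If a row has $p$ spacers, a subset of it containing no clause has at most $p+1$ elements, with equality only for the set of all its ports. By symmetry, each list has the same total number $h$ of spacers.

Create $e,a,z$, and $6L$ new *leaves* for each list. Append to list 0 the clauses $\{e,v\}$ for its leaves $v$. Append to list 1 the clauses $\{a,v\}$ for its leaves $v$, and the clause $\{e\}$. Put $f=h+6\mu+6L$, and add further elements until (R3) holds. Finally, append to each list a singleton clause for every element other than $e,a,z$ and that list's own ports, spacers and leaves. Conditions (R1) and (R2) hold.

Given a relay, let $I_r$ consist of the nodes having a copy all of whose ports in list $r$ lie in $A_r$. Then
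$$f-2\le|A_r|\le h+6|I_r|+6L+3,$$
so $|I_r|\ge\mu$. For $r\in\{0,T\}$, the presence of $e$ or $a$ excludes the leaves. The term $6L$ on the right then disappears, giving $|I_r|\ge\mu+L$. A pair in $I_r\times I_{r+1}$ that is not allowed would put two wires in $A_r\cap A_{r+1}$. We thus have a chain, and $T\ge2N$.

Given a chain with $T\equiv1$, let $A_r$ contain the following elements: the ports in list $r$ of all copies of nodes in $I_r$, the spacers of the other rows of that list, and, if $0<r<T$, its leaves. These are at least $f$ elements. Add $e$ if $r=0$ or $r\equiv2$, and add $a$ if $r=T$. Then delete elements other than $e,a$ until $f$ remain. No clause of list $r$ lies in $A_r$. A common element of $A_r$ and $A_{r+1}$ would be a wire for a pair in $I_r\times I_{r+1}$, and there are no such wires. So the relay is exact. ∎

### Estimates on the lines

In (1), either $\alpha=\beta=0$ or $Q\le\alpha\le\beta\le Y$. Hence
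$$1\le\lambda'\le3,\qquad \lambda(\ell)\ge\ell,\qquad -Y\le\lambda(y)\le3y\ \ (y\ge0),\qquad \lambda(y)\le y\ \ (0\le y\le Q/2).$$
Since $1\le\delta\le Y$ and $0\le\eta\le2Y$, we have $\rho\ge(\ell-2Y)/Y\ge9R$ and $\tau(1)\ge0$. For members of $H_q$ with $q\ge1$, we also have $\rho\le3\ell/Q=30R^2$. As $\rho Q/2\ge4.5Y$, we obtain:

* **(a)** If $y\ge\delta+Q/2$, then $\tau(y)<-Y$, which is below every rising line.
* **(b)** If $0\le y\le\delta-Q/2$, then $\tau(y)\ge4.5Y$, while every rising line is at most $3Y$ at $y$.
* **(c)** If $0\le y\le f-1$, the falling lines of all helpers are above all rising lines at $y$.

Statement (c) follows from $\tau(y)>f-\frac12>y\ge\lambda(y)$ for $H_0$, and from (b) for the other groups.

### Proof of Lemma 2

Consider a state in the triangle with $w_j\in\{0,1\}$. By (2) and $\rho-\lambda'\ge15$, a regular $j$-player earns at most $w_j-15w_{j-1}$. A regular $(j+1)$-player earns at least $\tau(w_j)-3w_{j-1}$. The latter is strictly larger if $w_j=0$, or if $w_j=1$ and $w_{j-1}\ge1$.

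In these cases, $j$ can lead only through a positive exceptional utility. For $w_j=0$, it must be $u^a_1$ at $w=(\ell,0,0)$. For an interior state with $w_j=1$, it must be $u^e_0$, with $w_1\ge y^*$. This proves 1) and 2), and shows that the rising strategy never leads at position 0.

At position $\ell-1$, the rising strategy does lead. Indeed, (a) applies to all regular falling agents, and exceptional falling utilities are negative there. Statement 3) now follows by updating the coordinates $(w_j,w_{j+1},w_{j+2})=(0,y,\ell-y)$. ∎

### Proof of Proposition 1

By Lemma 2, the visits can be numbered $r=0,\ldots,T$, with visit $r$ on side $r$ modulo 3 and $T\equiv1$. The frozen set $F_r$ is constant during visit $r$. Put $A_r=F_r\cap D$. Lemma 2 also gives $e\in A_0$, $a\in A_T$ and $|F_r\cap F_{r+1}|\le1$.

It follows that at most $\sigma+1$ agents are free in both of two adjacent visits $r,r'$. Writing $\phi_r(B)=|B\setminus F_r|$, we get, for every set $B$ of agents,
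$$\phi_r(B)+\phi_{r'}(B)\le|B|+\sigma+1.\tag{4}$$

For each $y\in\{1,\ldots,y^*\}$, every visit contains a state at position $y$ where the rising strategy leads. Call such a state a *passage*. Call a visit *regular* if the highest earners at all its passages are regular. Visits to sides 0 and 1 are regular, and so are visits to side 2 with $e$ frozen. Since $T\equiv1$, every visit $r$ has an adjacent visit $r'$ on side 0 or 1.

*Sizes.* By (c), no helper is falling at a passage of visit $r'$ at position $f-1$. Hence $\phi_{r'}(D)\ge\sigma+f-1$, and (4) gives $|A_r|\ge f-2$.

*Clauses.* Let visit $r$ be regular, and let $W_q$ be in list $r$. Put $B=D\cup H_0\cup\cdots\cup H_{q-1}$, so that $|B|=d+2\sigma+2qQ$.

Visit $r'$ is on another side, so none of its rising lines has $\alpha<qQ<\beta$. By (1), all of them are below $P(qQ)$ at position $qQ-1$, where the falling lines of $H_q$ are above $P(qQ)$. Later groups are covered by (b). At a passage at this position, all falling agents therefore lie in $B$, so $\phi_{r'}(B)\ge\sigma+qQ-1$. By (4) and $d\ge\sigma+4$,
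$$\phi_r(B)\le qQ+d+2\sigma+2<\sigma+qQ+2d .$$

Now take a passage of visit $r$ at position $qQ+2d\le y^*$. By the last inequality, some falling agent lies outside $B$. By (b), she belongs to $H_q$, so she earns at least $P(qQ)-60R^2d$. By (1), a regular rising agent outside $W_q$ earns at most
$$P(qQ)-Q^2/Y+6d=P(qQ)-100R^2d+6d,$$
which is less. So a highest earner is a rising member of $W_q$, and $W_q\not\subseteq A_r$.

*Regularity on side 2.* A visit to side 2 follows a visit to side 1. In that earlier visit $e$ is free, because $\{e\}$ is a clause of list 1. Its last state at position 1 is a passage and has $w_0=\ell-1$. If $e$ played 0 there, she would be the highest earner, so she is rising. No rising agent switches during the rest of that visit. Hence $e$ is frozen on side 2, and all visits are regular. ∎

### Proof of Lemma 3

Call an $s$-player in $B$ *stray* if an earlier agent of $B$ does not play $s$. No step of the rule creates a stray. A step at which $s$ does not lead removes a stray if there is one, and such a step occurs at least once in every $|B|+1$ steps. ∎

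### Proof of Proposition 2

Assume on the contrary that $\mathcal O$ is a fluctuation set. Every state reached below lies in $\mathcal O$.

*Step 1: no strategy $j$ with $w_j\le0$ leads in $\mathcal O$, and $\mathcal O$ lies in the triangle.* Suppose such a strategy leads. Activate $z$ if she does not play $j$, and otherwise activate any agent who does not. Now $z$ plays $j$ and $w_j\le-1$. She is the highest earner and remains so while everyone switches to $j$. This puts an equilibrium in $\mathcal O$, which is impossible.

If $n_j>m$ at some state of $\mathcal O$, then $j$ does not lead there, so $n_j$ can be lowered. Returning to that state requires $j$ to lead at a state with $n_j\ge m$, which we have just excluded.

Now let $A_0,\ldots,A_T$ be an exact relay. Since $e\notin A_T$, we can choose an $f$-set $A_{T+1}\subseteq D\setminus A_T$ containing $e$. Split every $H_q$ into two equal halves. Let $F_r$ consist of $A_r$ together with all first halves if $r$ is even, and all second halves if $r$ is odd. Then $|F_r|=m$.

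*Step 2: $\mathcal O$ contains a state on side 0 with frozen set $F_0$.* Order all agents, starting with $e$ and then the rest of $F_0$. Since $\sigma\le n_0\le m$ in $\mathcal O$, Lemma 3 gives a state whose 0-players form an initial segment. Choose such a state in $\mathcal O$ with the least $w_0$, and suppose that $w_0\ge1$. Then strategy 0 leads at no state of $\mathcal O$ with these 0-players, as otherwise the segment could be extended.

If $w_0\ge2$, the highest earner is $e$, or is $a$ at $w=(\ell,0,0)$. Both are excluded, the latter by Step 1. So $w_0=1$.

Activate 2-players as long as strategy 1 leads. This ends by Step 1, and then strategy 2 leads. Activate a member of $H_R\setminus F_0$, who now plays 2. While $w_1<y^*$, she earns at least $4.5Y-3$ by (2) and (b), and every 1-player earns at most $3Y$. So strategy 2 leads, and we can activate 1-players until $w_1\ge y^*$. Then $e$ is the highest earner, a contradiction.

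Thus $w_0=0$. The state is on side 0 unless $w=(0,\ell,0)$. In that case strategy 1 leads, and activating a 2-player brings the state to side 0.

*Step 3: traversing a side.* Let $r\le T$. Suppose the state is on side $j\equiv r$ with frozen set $F_r$, and that $e$ is rising if $j=1$. We reach position 0 with rising set $F_{r+1}$.

We activate only free agents, and never $e$ if $j=1$. By Step 1 and Lemma 2, the state stays on the side. Free agents with exceptional earnings earn negative amounts throughout, since $e$ is rising if $j=1$ and frozen if $j=2$.

First apply the sorting rule for the rising strategy to the free agents, omitting $e$ if $j=1$. Order them with the members of $D$ first, followed by those of $H_R,H_{R-1},\ldots,H_0$. The required agent always exists, since each strategy has at least three players. Once sorted, the falling agents are the last $\sigma+y$ in this order. If $y\le f-1$, the falling strategy then leads by (c).

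We claim that the rising strategy leads if $y\ge f$. For $y\ge Y+Q/2$, this follows from (a). For smaller $y$, all free members of $D$ are rising. Consider a falling helper to whom (a) does not apply.

* If she is in $H_0$, then $y<Q$. Another member of $H_0$ is therefore rising, and earns $y>\tau(y)$.
* If she is in $H_q$ with $q\ge1$, then $qQ<y<qQ+Q/2$, so another member of $H_q$ is rising. If $q<R$ and $W_q$ is in list $j$, take a member of $W_q\setminus A_r$, who is regular by (R2). Otherwise take that rising member of $H_q$. In both cases $\lambda(qQ)\ge P(qQ)=\tau(qQ)$, and hence $\lambda(y)>\tau(y)$.

This proves the claim. Continuing the rule, we reach the sorted state at position $f$, whose $\sigma+f$ falling agents all belong to $H_0$.

Next apply the sorting rule to a smaller ordered set. It consists of these falling agents, followed by $A_{r+1}$ (without $e$ if $j=1$), followed by the $\sigma$ members of
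$$Z=D\setminus(A_r\cup A_{r+1}).$$
Note that $e\in A_{r+1}$ if $j=1$. The other free members of $H_0$ stay rising and earn $y$. They out-earn every falling member of $D$ when $y\ge1$, and every falling member of $H_0$ when $y=f$. So the position never exceeds $f$, and the falling strategy leads only when fewer than $\sigma+f$ agents are falling. The rule can therefore always be followed.

Once sorted, the falling agents at every position $y\le f-1$ belong to $D$. The rising strategy thus leads at all positions $1,\ldots,f$, and we reach position 0. The falling set is then $Z$, and the rising set is $F_{r+1}$.

*Step 4: conclusion.* If $r<T$, the falling strategy leads at this state, by Step 1. Activate a frozen agent, choosing $e$ if $j=0$ and $e$ is frozen. The state moves to side $j+1$ with frozen set $F_{r+1}$. If $j=0$, then $e\notin F_{r+1}$, so she is now rising. Hence Step 3 applies again.

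For $r=T$, we arrive at $w=(\ell,0,0)$ with $a$ playing 1 and $e$ playing 2. Then $a$ is the highest earner, so strategy 1 leads although $w_1=0$. This contradicts Step 1. ∎

### Proof of Theorem 1

Apply the construction of Section VI to the system of Lemma 1. It takes polynomial time. Statement 1) follows from Proposition 2.

Since $m>0.49n$, balanced states are interior. If $N=\infty$, there is no relay, so by Proposition 1 the trajectory stays in the triangle. There $n_j\le m<n/2$, which proves 2).

For 3), consider an excursion from the interior to the boundary. By Proposition 1 and Lemma 1, it can leave the triangle only after more than $2N$ visits to sides. Each visit includes a step taken from a position $y\ge2$. At any such step, a frozen agent is active with probability $m/n>0.49$, and Lemma 2 then returns the state to the interior. So an excursion leaves the triangle with probability at most $0.51^{2N}\le2^{-N}$. At most $t$ excursions begin by time $t$, and the triangle contains no equilibrium. ∎

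### Proof of Corollary 1

States have polynomial length, and transitions are computable in polynomial time. By Savitch's theorem [13], one can check in polynomial space that an equilibrium is reachable from every state. Theorem 1 gives hardness for $k=3$.

For $k>3$, extend the three original rows by zeros. Give each added strategy $j\ge3$ the constant payoff $-jK$, where the integer $K$ exceeds all original payoffs in absolute value. The population remains tie-free. At a non-equilibrium state, the highest-numbered added strategy in use does not lead. Activating its players removes it permanently. So no fluctuation set uses an added strategy, and the fluctuation sets are unchanged. ∎

### Proof of Corollary 2

Apply Theorem 1 to instances with $O(r)$ vertices and $2^r\le N<\infty$. Then $n$ tends to infinity and is bounded by a polynomial in $r$. By statement 3), the equilibration time exceeds $2^{N-1}$ with probability at least $1/2$. Its expectation is thus at least $2^{2^r-2}$. ∎

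### Proof of Theorem 2

Fix an initial state, a target state $x$, and a time $t\ge n$. Condition on the event that every agent is active before $t$, and on the times $t_1<\cdots<t_n$ of the agents' last activations before $t$.

Given all activations before $t_r$, the agent active at $t_r$ is uniform among the $n-r+1$ agents other than those active at $t_1,\ldots,t_{r-1}$. Indeed, permuting these remaining agents in the activation sequence from $t_r$ onward preserves the conditioning. The strategy $s$ that she adopts is already determined by the earlier activations, and she keeps it until $t$.

Let $c_j$ be the number of remaining agents to whom $x$ assigns strategy $j$. The agent active at $t_r$ receives her assigned strategy with probability $c_s/(n-r+1)$. By backward induction on $r$, all remaining agents receive theirs with probability at most $\prod_jc_j!/(n-r+1)!$. Taking $r=1$ and removing the conditioning gives
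$$\Pr[x(t)=x]\le\omega(x)+n(1-1/n)^t .$$
Drawing the initial state from $\nu$ and letting $t\to\infty$ yields $\nu(x)\le\omega(x)$.

Every minimal positively invariant set supports a stationary distribution, and so has $\omega$-weight at least one. These sets are disjoint, and $k$ of them are equilibria. The total $\omega$-weight equals the number of count vectors, which is $\binom{n+k-1}{k-1}$. ∎
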